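# Cooperative Approximation with Steady Centers for Semi-Infinite Programming with Several Quasiconcave Lower-Level Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz semi-infinite programs (SIPs) with $m$ constraints, each quasiconcave in its index over a compact convex set. An oracle returns values, subgradients in the decision, and normals to superlevel sets in the index. We give a deterministic variant of cooperative stochastic approximation (CSA) that tests one index per iteration. When the objective and constraints are convex in the decision, it finds an $\varepsilon$-feasible, $\varepsilon$-optimal point with $\widetilde O(m/\varepsilon^2)$ oracle calls, in every dimension. A new cut generation in each iteration gives only $O(m/\varepsilon^4)$. In high dimension, $\Omega(m/\varepsilon^2)$ calls are necessary, even for randomized algorithms and concave lower-level problems. When the functions are only quasiconvex in the decision, we obtain $\widetilde O(m^2/\varepsilon^2)$ calls. The extra factor $m$ is then necessary in high dimension for $m\le(3\varepsilon)^{-2/3}$. All bounds count oracle calls, not arithmetic operations.

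## 1 Introduction

Wei, Haskell and Zhao [20] solve convex SIPs with the CSA method of Lan and Zhou [12]. Their algorithm stops after $O(\varepsilon^{-2})$ iterations, but every iteration starts a new search for a most violated constraint. This search, called cut generation, dominates the cost. We ask whether the work of a single search can be spread over the whole run.

We show that it can for a class of nonconcave, multimodal cut generation problems. The index set consists of $m$ known convex pieces, and the constraint function is quasiconcave on each piece. For this class, in high dimension, a convex SIP has the same oracle complexity as one cut generation problem, up to logarithms. Throughout the introduction, Lipschitz constants and diameters are treated as constants.

### 1.1 Previous work

Classical SIP methods are surveyed in [9]. We group the work closest to ours by its treatment of the lower-level problem.

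*Constraint sampling*: Two randomized schemes are analyzed in [20]. With a uniform distribution on a $d$-dimensional index set, the first draws roughly $\varepsilon^{-d}$ samples per iteration. The second draws one sample from a low-temperature Gibbs distribution, but the cost of producing this sample is not counted. Gibbs distributions also appear in the primal-dual method of [21].

*Concave lower-level problems*: If every constraint is concave in its index, cut generation can be replaced by one ascent step per constraint and iteration [2, 10, 23]. This gives $O(m/\varepsilon^2)$ oracle calls for nonsmooth problems [10, 23]. Variational inequalities with semi-infinite constraints are treated in [19]. The concave analyses average linear upper bounds that hold on the whole index set.

*Quasiconcave lower-level problems*: A Lipschitz quasiconcave function can be maximized with $O(\varepsilon^{-2})$ normalized gradient steps, or with $O(d\log(1/\varepsilon))$ cutting planes [11, 16, 17]. Inside CSA these methods give $O(m/\varepsilon^4)$ and $\widetilde O(md/\varepsilon^2)$ calls. A quasiconcave function has no global linear upper bounds of the kind used above, so a direction obtained at one iterate may point away from an index that matters later.

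For $m=1$ this difficulty is limited by Sion's theorem [18]: if no decision is feasible, then one index is violated by every decision. For $m\ge2$ there need be no such index. This is the case that concerns us.

*Finitely many constraints*: The maximum of $m$ convex functions can be minimized with $\widetilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations, which is optimal up to logarithms [1, 6]. If each evaluation is a quasiconcave maximization, this would give $\widetilde O(m\varepsilon^{-8/3}+\varepsilon^{-4})$ calls, even when evaluation errors are ignored. We know of no better dimension-free bound for our problem.

*Chasing convex bodies*: The Steiner point follows nested convex sets with movement controlled by the decrease of mean width [4]. Our centers are regularized Steiner points with an adaptive covariance, and Lemma 5.1 adapts the argument of [4]. Stable movement is used for a different oracle complexity question in [15].

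### 1.2 Contributions

1. We construct *steady centers*. Given $T$ nested convex subsets of the unit ball, revealed one at a time, we choose a point in each so that the total movement in every fixed direction is $O(\log^{3/2}T)$. For CSA with these centers, we prove an error bound that requires an index to be nearly satisfied only once in each long epoch.
2. We give an index selection rule that tolerates misleading directions. For SIPs that are convex in the decision and have $m$ quasiconcave lower-level problems, it yields $\widetilde O(m/\varepsilon^2)$ oracle calls. A simpler rule yields $\widetilde O(\varepsilon^{-2}+md/\varepsilon)$. No constraint qualification is needed.
3. We prove that the first of these bounds is optimal up to logarithms in high dimension. If convexity in the decision is weakened to quasiconvexity, we prove an upper bound $\widetilde O(m^2/\varepsilon^2)$. We match it, up to logarithms, in high dimension for $m\le(3\varepsilon)^{-2/3}$.

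Unlike the oracle of [20], ours returns a direction in the index space. As in the center-of-gravity method, we also assume that certain averages over explicitly known convex sets are computed exactly. They require no oracle calls.

Section 2 states the model. Section 3 presents the algorithm and its general error bounds. Section 4 gives the selection rules and the complexity theorems. All proofs are in Section 5, and Section 6 lists open questions.

**Notation.** Norms are Euclidean, $B_r(c)$ is the closed ball with center $c$ and radius $r$, and $t_+=\max\{t,0\}$. The projection onto a closed convex set $K$ is $\Pi_K$. The vector $\xi$ is standard Gaussian. The symbol $\widetilde O$ hides powers of logarithms of $m$, $1/\varepsilon$ and the Lipschitz constants. It never hides a dependence on dimension.

## 2 Preliminaries

We consider the problem
$$f^*:=\min_{x\in\mathcal X}\Big\{f(x):\ G(x):=\max_{1\le i\le m}\ \max_{\delta\in\Delta_i}g_i(x,\delta)\le0\Big\},\tag{1}$$
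which we assume to be feasible. One *oracle call* at $(x,i,\delta)$ returns $f(x)$, $g_i(x,\delta)$ and the vectors $f'(x)$, $g_i'(x,\delta)$, $b_i(x,\delta)$ described below.

**A1** The set $\mathcal X\subset\mathbb R^n$ is known, convex, compact and contained in the unit ball.

**A2** The function $f$ is convex, and $f'(x)$ is a subgradient of norm at most $L_{\mathcal X}$.

**A3** The sets $\Delta_1,\dots,\Delta_m\subset\mathbb R^d$ are known, nonempty, convex, compact and contained in the unit ball.

**A4** Each $g_i(\cdot,\delta)$ is convex, and $g_i'(x,\delta)$ is a subgradient of norm at most $L_{\mathcal X}$.

**A5** The vector $b=b_i(x,\delta)$ has norm at most $1$, and
$$g_i(x,\delta')\le g_i(x,\delta)+L_\Delta\langle b,\delta'-\delta\rangle_+\qquad\text{for all }\delta'\in\Delta_i.$$

Unit balls are only a normalization. For other radii, multiply each Lipschitz constant by the corresponding radius.

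Assumption A5 is the oracle of Plastria [17]. It implies that $g_i(x,\cdot)$ is quasiconcave and $L_\Delta$-Lipschitz. Conversely, for a quasiconcave $L_\Delta$-Lipschitz function on $\mathbb R^d$, it holds with the unit inner normal of any halfspace whose boundary passes through $\delta$ and which contains the strict superlevel set. If the gradient exists and is nonzero, the normalized gradient is such a vector.

We call $x\in\mathcal X$ an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $G(x)\le\varepsilon$. We assume $\varepsilon\le L_{\mathcal X}$ and write
$$A:=L_{\mathcal X}/\varepsilon,\qquad B:=L_\Delta/\varepsilon,\qquad\Lambda:=\ln(2+A+B).$$

We use three classical results.

**Lemma 2.1.**

(i) (Grünbaum's inequality; see [14].) A log-concave probability distribution gives mass at least $1/e$ to every closed halfspace containing its mean.

(ii) (Prékopa–Leindler inequality; see [3].) If nonnegative measurable functions on a Euclidean space satisfy $h_0(\frac{y+y'}2)^2\ge h_1(y)h_2(y')$ for all $y,y'$, then $(\int h_0)^2\ge\int h_1\int h_2$.

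(iii) (Sion [18].) On a product of nonempty compact convex sets, a continuous function $h$ that is quasiconvex in $x$ and quasiconcave in $\delta$ satisfies $\min_x\max_\delta h=\max_\delta\min_x h$.

## 3 General Error Bounds for Steady CSA

We first define the centers that replace the subgradient steps of CSA. For a nonempty closed convex set $K\subset B_1(0)$ and a matrix $Y\succeq0$, put
$$c(K,Y):=\mathbb E\,\Pi_K(Y^{1/2}\xi),\qquad\Psi(K,Y):=\mathbb E\,\operatorname{dist}^2(Y^{1/2}\xi,K).$$
Fix an integer $T\ge100$, and let nested sets $K_0\supset K_1\supset\cdots$ be revealed one at a time. Start with $W_0=W_1=T^{-2}I$. Write $Y_j:=W_j-T^{-2}I$, and define the *steady centers* $z_j:=c(K_j,Y_j)$. For $j\ge1$, update
$$s_j:=\Psi(K_j,Y_j)-\Psi(K_{j-1},Y_{j-1})+\frac1T,\qquad e_j:=\frac{z_j-z_{j-1}}{\sqrt{8s_j\ln T}},\qquad W_{j+1}:=W_j+W_j^{1/2}e_je_j^\top W_j^{1/2}.\tag{2}$$
The covariance grows in the directions in which the center has moved. This makes further movement in those directions more costly in terms of $\Psi$.

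**Theorem 3.1.** Let $B_1(0)\supset K_0\supset\dots\supset K_J$ be nonempty closed convex sets, with $J\le T$. Then $z_j\in K_j$ for all $j$, and
$$\sum_{j=1}^J\|z_j-z_{j-1}\|^2\le3,\qquad\sum_{j=1}^J|\langle a,z_j-z_{j-1}\rangle|\le9\|a\|\ln^{3/2}T\quad\text{for all }a\in\mathbb R^n.\tag{3}$$

No such logarithmic bound holds for the length of the path. Fixing the coordinates of the cube $[-T^{-1/2},T^{-1/2}]^T$ one at a time, each at the farther endpoint, forces length at least $\sqrt T$.

Our algorithm keeps the switching test of CSA. As in level methods [13], it works at a trial value $v$ of the objective and stores its cuts. A *selection rule* proposes the pairs $(i,\delta)$. The iterations that pass the test are called *productive*. They are divided into consecutive *epochs* $\mathcal B_1,\dots,\mathcal B_N$ of equal size, this size being set by the rule.

**Algorithm 1 (Steady CSA).**

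**Input:** a level $v$, a tolerance $\eta>0$, a number of epochs $N$, and a selection rule.

Set $T:=\max\{100,\lceil3L_{\mathcal X}^2/\eta^2\rceil\}$, $K_0:=\mathcal X$ and $j:=0$. Repeat the following steps until $N$ epochs are complete.

1. Call the oracle at $(z_j,i,\delta)$, where $(i,\delta)$ is the current proposal. Let $\varphi$ be whichever of $f-v$ and $g_i(\cdot,\delta)$ is larger at $z_j$.
2. If $\varphi(z_j)\le\eta$, the current iteration $k$ is productive. Record $(x_k,i_k,\delta_k):=(z_j,i,\delta)$. Pass $b_k:=b_i(z_j,\delta)$ to the rule, which makes its next proposal.
3. Otherwise keep the proposal and set $K_{j+1}:=\{u\in K_j:\varphi(z_j)+\langle\varphi'(z_j),u-z_j\rangle\le0\}$. If this set is empty, stop and report *infeasible*. If not, compute $z_{j+1}$ and increase $j$ by one.

**Output:** the average $\bar x$ of the recorded points $x_k$.

For $\delta\in\Delta_i$, define the error of the rule in epoch $r$ by
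$$\mu_{r,i}(\delta):=\min\{\langle b_k,\delta-\delta_k\rangle:\ k\in\mathcal B_r,\ i_k=i\}.$$
By A5 and the test in Step 2,
$$\min_{k\in\mathcal B_r}g_i(x_k,\delta)\le\eta+L_\Delta\,\mu_{r,i}(\delta)_+.\tag{4}$$

**Theorem 3.2.** Suppose A1–A5 hold. Algorithm 1 has at most $T$ nonproductive iterations. If it reports infeasible, then $v<f^*$. Otherwise $f(\bar x)\le v+\eta$, and
$$G(\bar x)\le\eta+\frac{9L_{\mathcal X}\ln^{3/2}T}N+\frac{L_\Delta}N\max_i\max_{\delta\in\Delta_i}\sum_{r=1}^N\mu_{r,i}(\delta)_+.\tag{5}$$

**Remark 3.3.** The error bound in [20] averages a worst-case error over the iterations. In (5), the worst index is chosen after averaging, and only the best iteration of each epoch counts. No individual iterate has to be nearly feasible.

## 4 Adaptive Constraint Selection

Both of our rules are built from one search procedure. It uses a Gibbs distribution, as does the adaptive scheme of [20]. Here the energy depends only on stored cuts, so the distribution is known without further oracle calls.

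Let $U\subset\mathbb R^d$ be a subspace, and write $u^\perp:=u-\Pi_Uu$. For a compact convex set $C$ and $y\in U$, let
$$\phi_C(y):=\min\{\|u^\perp\|^2:\ u\in C,\ \Pi_Uu=y\}.$$
The minimizer $u_C(y)$ is unique when the fiber is nonempty. Otherwise $\phi_C(y)=\infty$. Given $\tau>0$, define
$$Z(C):=\int e^{-\phi_C(y)/\tau}dy,\qquad\gamma(C):=\frac1{Z(C)}\int u_C(y)\,e^{-\phi_C(y)/\tau}dy.$$

**Search$(i,U,\theta,\rho,M)$.** Set $\tau:=\theta^2/64$ and $C_1:=\{\delta\in\Delta_i:\|\delta^\perp\|\le\rho\}$. All integrals use Lebesgue measure on the affine hull of $\Pi_UC_1$, or unit mass if this hull is a point. For $t=1,\dots,M$:

1. Propose $(i,\delta_t)$ with $\delta_t:=\gamma(C_t)\in C_t$. If $C_t$ is empty or $Z(C_t)=0$, use any $\delta_t\in\Delta_i$.
2. On receiving $b_t$, set $C_{t+1}:=\{\delta\in C_t:\langle b_t,\delta-\delta_t\rangle\ge\theta/2\}$.

Return $P:=\{\delta\in\Delta_i:\langle b_t,\delta-\delta_t\rangle\ge\theta\text{ for all }t\le M\}$.

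**Proposition 4.1.** Let $0<\theta\le1$, and let $M\ge1$ be an integer with
$$M\ge5\big(\dim U\cdot\ln(4/\theta)+64\rho^2/\theta^2\big).$$
For any responses $b_t$ of norm at most $1$, every $\delta\in P$ satisfies $\|\delta^\perp\|>\rho$.

The costs of searching inside $U$ and orthogonally to $U$ are thus added rather than multiplied.

### 4.1 The Full-Space Rule

In each epoch, the *full-space rule* runs Search$(i,\mathbb R^d,\theta,0,M)$ for $i=1,\dots,m$, where
$$\theta=\min\{1,1/(4B)\},\qquad M=\lceil5d\ln(4/\theta)\rceil.$$
This is the center-of-gravity method, except that the decision keeps changing during the search.

**Theorem 4.2.** Suppose A1–A5 hold. Run Algorithm 1 with the full-space rule, $\eta=\varepsilon/2$ and $N=\lceil36A\ln^{3/2}T\rceil$. With bisection on $v$, it finds an $\varepsilon$-solution in
$$O\big(A^2\Lambda+mdA\Lambda^{7/2}\big)$$
oracle calls.

### 4.2 The Subspace Rule

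In high dimension, a complete search in every epoch is too expensive. We search only near a subspace, and then enlarge the subspace by the direction in which the surviving indices lie. A misleading epoch adds one useless dimension, but it excludes no index from later searches.

For $N\ge4$, set
$$\theta_l:=\frac{2^l}N,\qquad\rho_l:=\frac{2^l}{\sqrt N}\qquad\big(0\le l\le\bar l:=\lceil\tfrac12\log_2N\rceil\big),\qquad M:=\lceil5N(\ln(4N)+64)\rceil.\tag{6}$$
The *subspace rule* keeps subspaces $U_{i,l}$, initially $\{0\}$. In each epoch it does the following for every pair $(i,l)$:

1. Run Search$(i,U_{i,l},\theta_l,\rho_l,M)$ to obtain $P$.
2. If $P\ne\emptyset$, enlarge $U_{i,l}$ by the vector of least norm in $\{\delta^\perp:\delta\in P\}$.

**Proposition 4.3.** For any responses of norm at most $1$, any $i$, any $\delta\in\Delta_i$ and any $\theta>0$, the subspace rule satisfies
$$\#\{r:\mu_{r,i}(\delta)\ge\theta\}\le\frac4{N\theta^2},\qquad\sum_{r=1}^N\mu_{r,i}(\delta)_+\le4.$$
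It uses $O(mN^2\ln^2N)$ productive iterations.

Our main result follows from this proposition and Theorem 3.2.

**Theorem 4.4.** Suppose A1–A5 hold. Run Algorithm 1 with the subspace rule, $\eta=\varepsilon/2$ and $N=\lceil8B+18A\ln^{3/2}T\rceil$. With bisection on $v$, it finds an $\varepsilon$-solution in
$$O\Big(\frac{m(L_{\mathcal X}+L_\Delta)^2}{\varepsilon^2}\,\Lambda^6\Big)$$
oracle calls. The algorithm is deterministic, and the implied constant is absolute.

**Remark 4.5.** Suppose a constraint has index $(\omega,\delta)\in[0,1]^p\times\Delta$, is Lipschitz in $\omega$, and satisfies A5 in $\delta$. For fixed $p$, a grid in $\omega$ reduces it to $m=O(\varepsilon^{-p})$ pieces. The total cost is then $\widetilde O(\varepsilon^{-p-2})$, whatever the dimension of $\Delta$.

### 4.3 The Quasiconvex Case

We now weaken convexity in the decision.

**Assumption 4.6.** For each function $\varphi$ among $f$ and the $g_i(\cdot,\delta)$, the oracle returns a vector $\varphi'(x)$ of norm at most $L_{\mathcal X}$ such that
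$$\varphi(u)\ge\varphi(x)-\langle\varphi'(x),x-u\rangle_+\qquad\text{for all }u\in\mathcal X.$$

These functions are quasiconvex and $L_{\mathcal X}$-Lipschitz. Bound (5) no longer applies, but Algorithm 1 still provides an approximate test for whether a given ball contains a solution.

**Theorem 4.7.** Suppose A1, A3, A5 and Assumption 4.6 hold. A deterministic algorithm finds an $\varepsilon$-solution in $\widetilde O(mA^2+m^2B^2)$ oracle calls.

### 4.4 Lower Bounds

**Theorem 4.8.** Let $L_{\mathcal X}=2$, $L_\Delta=1$, $0<\varepsilon\le1/4$ and $d=\lfloor1/(4\varepsilon^2)\rfloor$. Suppose a randomized algorithm makes at most $Q$ calls. Suppose also that it returns an $\varepsilon$-solution with probability at least $2/3$ for every instance and oracle in the class considered.

(i) For the class A1–A5, we have $Q\ge m/(48\varepsilon^2)$. This holds even for $n=1$ and constraints that are affine in $x$ and concave in $\delta$.

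(ii) For the class of Theorem 4.7, if $m\le(3\varepsilon)^{-2/3}$ and $n$ is large enough in terms of $m$ and $\varepsilon$, we have $Q\ge m^2/(3200\varepsilon^2)$.

**Remark 4.9.** In this regime, replacing concavity in the index by quasiconcavity costs only logarithms. Also replacing convexity in the decision by quasiconvexity costs a further factor $m$. The instances in (ii) have flat regions, and the proof uses the freedom that A5 gives the oracle there. We do not claim (ii) for strictly quasiconcave functions.

## 5 Proofs of Main Results

Subsection 5.1 treats the steady centers and the general error bound. Subsection 5.2 analyzes the selection rules. Subsections 5.3 and 5.4 cover the quasiconvex case and the lower bounds.

### 5.1 General Error Bounds

The first lemma charges the movement of the center to the potential $\Psi$. It covers changes of the set and of the covariance together.

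**Lemma 5.1.** Let $K'\subset K\subset B_1(0)$ be nonempty closed convex sets, and let $Y'\succeq Y\succeq0$. Put $w:=c(K',Y')-c(K,Y)$ and $s:=\Psi(K',Y')-\Psi(K,Y)$. Then $\|w\|^2\le s$, and for every $\lambda\ge0$,
$$\|Y^{1/2}w\|\le\frac\lambda2\,s+(1+\operatorname{tr}Y')\,e^{-\lambda^2/4}.$$

*Proof.* Let $\zeta\sim N(0,Y'-Y)$ be independent of $\xi$, and define
$$h(z):=\mathbb E_\zeta\operatorname{dist}^2(z+\zeta,K')-\operatorname{dist}^2(z,K).$$
Jensen's inequality and $K'\subset K$ give $h\ge0$. The function $\operatorname{dist}^2(\cdot,K)$ is convex and has the $2$-Lipschitz gradient $2(z-\Pi_Kz)$. Therefore
$$\mathbb E\,h(Y^{1/2}\xi)=s,\qquad\mathbb E\,\nabla h(Y^{1/2}\xi)=-2w.$$

The first term of $h$ has a $2$-Lipschitz gradient and the subtracted term is convex. Hence $0\le h(z+u)\le h(z)+\langle\nabla h(z),u\rangle+\|u\|^2$. Taking $u=-\nabla h(z)/2$ gives $\|\nabla h\|^2\le4h$. By Jensen's inequality, $\|w\|^2\le s$.

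For the second bound, write $H:=h(Y^{1/2}\xi)$. Gaussian integration by parts gives $-2Y^{1/2}w=\mathbb E[\xi H]$. Since $H\ge0$, every unit vector $a$ satisfies
$$\mathbb E[\langle a,\xi\rangle H]\le\lambda s+\big(\mathbb E(\langle a,\xi\rangle-\lambda)_+^2\big)^{1/2}(\mathbb EH^2)^{1/2}.\tag{7}$$
Shifting the Gaussian integral by $\lambda$ shows that $\mathbb E(\langle a,\xi\rangle-\lambda)_+^2\le\frac12e^{-\lambda^2/2}$.

For a fixed $u\in K'$ we have $H\le\|Y^{1/2}\xi-u\|^2+\operatorname{tr}(Y'-Y)$. Every scalar Gaussian variable $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Applying this to each coordinate and using Minkowski's inequality gives $(\mathbb EH^2)^{1/2}\le\sqrt3(1+\operatorname{tr}Y')$. Substitute both estimates into (7) and maximize over $a$. ∎

The next lemma controls the multiplicative update in (2). Inequalities of this kind occur in the analysis of full-matrix adaptive gradient methods [7, 22]. We prove the version we need.

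**Lemma 5.2.** Let $W_1=\alpha I$ with $\alpha>0$. For $j\le J$, let $W_{j+1}=W_j+W_j^{1/2}e_je_j^\top W_j^{1/2}$ with $\|e_j\|\le1$. If $W_{J+1}\preceq\beta I$, then every unit vector $a$ satisfies
$$\Big(\sum_{j=1}^J\langle a,e_j\rangle^2\Big)^{1/2}\le\frac{\sqrt2}\pi\Big(4+\ln\frac\beta\alpha\Big).$$

*Proof.* Put $y_j:=W_j^{1/2}e_j$ and $R_j(t):=(W_j+tI)^{-1}$ for $t>0$. Since $y_j^\top R_j(t)y_j\le1$, the Sherman–Morrison formula gives
$$(a^\top R_j(t)y_j)^2\le2\,a^\top\big(R_j(t)-R_{j+1}(t)\big)a.$$
Summing over $j$,
$$\sum_j(a^\top R_j(t)y_j)^2\le\frac2{\alpha+t}-\frac2{\beta+t}\le2\min\Big\{\frac1\alpha,\frac1t,\frac\beta{t^2}\Big\}.$$
The identity $W^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(W+tI)^{-1}dt$ yields $\langle a,e_j\rangle=\frac1\pi\int_0^\infty t^{-1/2}a^\top R_j(t)y_j\,dt$. By Minkowski's integral inequality, the quantity to be bounded is at most
$$\frac{\sqrt2}\pi\Big(\int_0^\alpha\frac{dt}{\sqrt{\alpha t}}+\int_\alpha^\beta\frac{dt}t+\int_\beta^\infty\frac{\sqrt\beta\,dt}{t^{3/2}}\Big).$$
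The three integrals equal $2$, $\ln(\beta/\alpha)$ and $2$. ∎

*Proof of Theorem 3.1.* Each $z_j$ is an average of points of $K_j$, so $z_j\in K_j$. Write $w_j:=z_j-z_{j-1}$ and $\Psi_j:=\Psi(K_j,Y_j)$. Comparison with a fixed point of $K_j$ gives $0\le\Psi_j\le1+\operatorname{tr}Y_j$.

We prove by induction that
$$W_{j-1}\preceq W_j\preceq2W_{j-1},\qquad\operatorname{tr}Y_j\le2\qquad(1\le j\le J+1).\tag{8}$$
This holds for $j=1$. Suppose it holds up to some $j\le J$. Lemma 5.1 gives $\|w_j\|^2\le\Psi_j-\Psi_{j-1}<s_j$. Thus $e_j$ is well defined, $\|e_j\|\le1$, and $W_j\preceq W_{j+1}\preceq2W_j$.

Now apply Lemma 5.1 with $\lambda=\sqrt{8\ln T}$. Since $\|w_j\|\le2$ and $\sqrt{2\ln T}\ge3$,
$$\|W_{j-1}^{1/2}w_j\|\le\|Y_{j-1}^{1/2}w_j\|+\frac2T\le\sqrt{2\ln T}\,(\Psi_j-\Psi_{j-1})+\frac3{T^2}+\frac2T\le\sqrt{2\ln T}\,s_j.$$
Consequently
$$\operatorname{tr}(W_{j+1}-W_j)=e_j^\top W_je_j\le2e_j^\top W_{j-1}e_j\le s_j/2.$$
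The same estimate holds at the earlier steps, and $s_1+\dots+s_j\le\Psi_j+j/T\le4$. Hence $\operatorname{tr}Y_{j+1}\le2$, which proves (8).

The first bound in (3) follows from $\sum_j\|w_j\|^2\le\Psi_J\le3$. For the second, apply Lemma 5.2 with $\alpha=T^{-2}$ and $\beta=3$. Its right-hand side is at most $\frac32\ln T$ when $T\ge100$. For a unit vector $a$, the Cauchy–Schwarz inequality then gives
$$\sum_j|\langle a,w_j\rangle|=\sum_j\sqrt{8s_j\ln T}\,|\langle a,e_j\rangle|\le\sqrt{32\ln T}\cdot\tfrac32\ln T\le9\ln^{3/2}T.\qquad∎$$

*Proof of Theorem 3.2.* If Step 3 produces a nonempty set, then $\langle\varphi'(z_j),z_j-z_{j+1}\rangle>\eta$. Hence $\|z_{j+1}-z_j\|>\eta/L_{\mathcal X}$. By the first bound in (3), this cannot happen $T$ times. Counting a possible final empty set, there are at most $T$ nonproductive iterations.

If $v\ge f^*$, an optimal solution satisfies every cut, so the algorithm does not report infeasible. When it returns $\bar x$, convexity gives $f(\bar x)\le v+\eta$.

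Fix $i$ and $\delta\in\Delta_i$. Put $a:=g_i'(\bar x,\delta)$ and $\ell(x):=g_i(\bar x,\delta)+\langle a,x-\bar x\rangle$. Then $\ell\le g_i(\cdot,\delta)$, and $g_i(\bar x,\delta)$ is the average of the numbers $\ell(x_k)$.

Let $V_r$ be the sum of $|\langle a,z_j-z_{j-1}\rangle|$ over the moves between the first and last iterations of $\mathcal B_r$. By (4), every $k\in\mathcal B_r$ satisfies
$$\ell(x_k)\le V_r+\min_{k'\in\mathcal B_r}\ell(x_{k'})\le V_r+\eta+L_\Delta\,\mu_{r,i}(\delta)_+.$$
Different epochs involve disjoint sets of moves. Since (3) holds for all vectors simultaneously, $\sum_rV_r\le9L_{\mathcal X}\ln^{3/2}T$. The epochs have equal size, so averaging over $k$ proves (5). ∎

### 5.2 CSA with Adaptive Selection

We first show that every step of Search reduces $Z$ by a constant factor. The use of the Prékopa–Leindler inequality to obtain concentration is standard; see [3].

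**Lemma 5.3.** Let $\tau=\theta^2/64$, $Z(C)>0$ and $\|b\|\le1$. Then the set $C':=\{u\in C:\langle b,u-\gamma(C)\rangle\ge\theta/2\}$ satisfies $Z(C')\le\frac45Z(C)$.

*Proof.* Abbreviate $\phi=\phi_C$, $u=u_C$ and $\gamma=\gamma(C)$. Let $y$ have density $e^{-\phi/\tau}/Z(C)$. This density is log-concave and has mean $\Pi_U\gamma$. The variable $X(y):=\langle b,(u(y)-\gamma)^\perp\rangle$ has mean zero.

For $y,y'\in\Pi_UC$, put $\omega:=\|(u(y)-u(y'))^\perp\|$. Then $|X(y)-X(y')|\le\omega$. The midpoint of $u(y)$ and $u(y')$ lies in $C$, so
$$\phi\Big(\frac{y+y'}2\Big)\le\frac{\phi(y)+\phi(y')}2-\frac{\omega^2}4.$$
For $\lambda>0$ we have $\lambda\omega/2-\omega^2/(4\tau)\le\lambda^2\tau/4$. Lemma 2.1(ii) therefore applies to
$$h_0=e^{-\phi/\tau+\lambda^2\tau/4},\qquad h_1=e^{-\phi/\tau+\lambda X},\qquad h_2=e^{-\phi/\tau-\lambda X}.$$
It gives $\mathbb Ee^{\lambda X}\,\mathbb Ee^{-\lambda X}\le e^{\lambda^2\tau/2}$. Since $\mathbb Ee^{-\lambda X}\ge1$, Chernoff's bound yields
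$$\mathbb P(X>\theta/4)\le e^{-\theta^2/(32\tau)}=e^{-2}.$$

By Lemma 2.1(i), $\langle b,y-\Pi_U\gamma\rangle\le0$ with probability at least $e^{-1}$. Hence $\langle b,u(y)-\gamma\rangle\le\theta/4$ with probability at least $e^{-1}-e^{-2}$.

For such $y$, every $u'\in C'$ with $\Pi_Uu'=y$ satisfies $\|u'-u(y)\|\ge\theta/4$. The optimality of $u(y)$ in its convex fiber gives $\|u'^\perp\|^2\ge\phi(y)+\|u'-u(y)\|^2$. Thus $\phi_{C'}(y)\ge\phi(y)+4\tau$. For all other $y$ we still have $\phi_{C'}\ge\phi$. Therefore
$$Z(C')/Z(C)\le1-(e^{-1}-e^{-2})(1-e^{-4})<4/5.\qquad∎$$

*Proof of Proposition 4.1.* Suppose $\delta\in P\cap C_1$. The set $\delta+\frac\theta4(C_1-\delta)$ lies in $C_1$, and its points are within $\theta/2$ of $\delta$. It is therefore contained in $C_{M+1}$. Write $V>0$ for the volume of $\Pi_UC_1$ in its affine hull. Then
$$Z(C_{M+1})\ge(\theta/4)^{\dim U}e^{-\rho^2/\tau}V>0.$$
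In particular, all proposals were Gibbs centers. Lemma 5.3 and $Z(C_1)\le V$ give $Z(C_{M+1})\le(4/5)^MV$. It follows that
$$M\ln(5/4)\le\dim U\cdot\ln(4/\theta)+64\rho^2/\theta^2\le M/5.$$
This is impossible, because $\ln(5/4)>1/5$. ∎

*Proof of Proposition 4.3.* Throughout the run, $\dim U_{i,l}\le N$. We also have $1/N\le\theta_l\le1$ and $\rho_l^2/\theta_l^2=N$. By (6), Proposition 4.1 applies to every search.

Fix $i$, $l$ and $\delta\in\Delta_i$. If $\mu_{r,i}(\delta)\ge\theta_l$, then $\delta$ belongs to the set $P$ returned for $(i,l)$ in epoch $r$. Let $p_r$ be the vector then added to $U_{i,l}$. By its minimality and Proposition 4.1,
$$\langle p_r/\|p_r\|,\delta\rangle\ge\|p_r\|>\rho_l.$$
Vectors added in different epochs are orthogonal, and $\|\delta\|\le1$. Bessel's inequality gives
$$\#\{r:\mu_{r,i}(\delta)\ge\theta_l\}\le\rho_l^{-2}=\frac1{N\theta_l^2}.$$
For $l=\bar l$ the count is zero, since $\rho_{\bar l}\ge1$.

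The first claim now holds for $\theta\ge\theta_{\bar l}$. For $\theta_0\le\theta<\theta_{\bar l}$, it follows by choosing $l$ with $\theta_l\le\theta<2\theta_l$. For $\theta<\theta_0$, the claimed bound exceeds $N$. Integrating,
$$\sum_r\mu_{r,i}(\delta)_+\le\int_0^\infty\min\Big\{N,\frac4{N\theta^2}\Big\}\,d\theta=4.$$
The number of productive iterations is $Nm(\bar l+1)M=O(mN^2\ln^2N)$. ∎

*Proof of Theorems 4.2 and 4.4.* Under the full-space rule, Proposition 4.1 shows that every search returns $P=\emptyset$. Hence $\mu_{r,i}(\delta)<\theta$ for all $r,i,\delta$. Then (5) gives $G(\bar x)\le\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon$. One run makes at most $T+NmM=O(A^2+mdA\Lambda^{5/2})$ calls.

Under the subspace rule, (5) and Proposition 4.3 give
$$G(\bar x)\le\frac\varepsilon2+\frac{9L_{\mathcal X}\ln^{3/2}T+4L_\Delta}N\le\varepsilon.$$
One run makes $T+O(mN^2\ln^2N)=O(m(A+B)^2\Lambda^5)$ calls.

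It remains to choose $v$. Evaluate $f$ at some $x^0\in\mathcal X$, and set $v^\pm:=f(x^0)\pm2L_{\mathcal X}$. Then $v^-\le f^*\le v^+$, so the run at $v^+$ returns a point. Run the algorithm at the midpoint of the interval. Replace $v^-$ by the midpoint if the run reports infeasible, and replace $v^+$ otherwise.

At all times $v^-\le f^*$, and the run at $v^+$ has returned a point. After $O(\Lambda)$ runs, $v^+-v^-\le\varepsilon/2$. The point returned at $v^+$ then satisfies $f(\bar x)\le v^++\eta\le f^*+\varepsilon$. ∎

### 5.3 The Quasiconvex Case

Fix $v$ and $0<\eta\le\varepsilon$. Put $F:=\max\{f-v,G\}$ and $S(s):=\{x\in\mathcal X:F(x)\le s\}$. For a nonempty compact convex set $E\subset\mathcal X$, let Test$(E,s)$ denote Algorithm 1 with the subspace rule, $K_0=E$, level $v+s$, constraints $g_i-s$, and
$$N:=\big\lceil(3\sqrt m\,L_\Delta+18L_{\mathcal X}\ln^{3/2}T)/\eta\big\rceil.$$
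The count of nonproductive iterations in Theorem 3.2 used only the bound $\|\varphi'\|\le L_{\mathcal X}$. A test therefore makes $T+O(mN^2\ln^2N)$ calls.

**Lemma 5.4.** Under the hypotheses of Theorem 4.7, the following hold.

(i) If Test$(E,s)$ reports infeasible, its cuts define a polyhedron that contains $S(s)$ and is disjoint from $E$.

(ii) Otherwise $E\cap S(s+3\eta)\ne\emptyset$.

*Proof.* If $\varphi(z_j)>\eta$ and $\varphi(u)\le0$, Assumption 4.6 gives $\langle\varphi'(z_j),z_j-u\rangle\ge\varphi(z_j)$. Thus every cut is valid for $S(s)$, which proves (i).

For (ii), suppose that the test completes all epochs and that $\min_EF>s+3\eta$. Write $G_i:=\max_{\delta\in\Delta_i}g_i(\cdot,\delta)$. The function
$$\max\{f(x)-v,\ g_1(x,\delta),\ G_2(x),\dots,G_m(x)\}$$
is continuous, quasiconvex in $x$ and quasiconcave in $\delta$. By Lemma 2.1(iii), we can replace $G_1$ by some $g_1(\cdot,\delta_1^*)$ without changing the minimum over $E$. Repeating this for the other constraints gives $\delta_1^*,\dots,\delta_m^*$ with
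$$\max\{f(x)-v,\ g_1(x,\delta_1^*),\dots,g_m(x,\delta_m^*)\}>s+3\eta\qquad\text{for all }x\in E.\tag{9}$$

Call epoch $r$ *good* if $\mu_{r,i}(\delta_i^*)<\eta/L_\Delta$ for all $i$. By Proposition 4.3, at most $4mL_\Delta^2/(N\eta^2)\le N/2$ epochs are not good. By (4), each good epoch contains, for each $i$, a recorded point $y_{r,i}$ with $g_i(y_{r,i},\delta_i^*)\le s+2\eta$.

Let $\bar y_i\in E$ be the average of $y_{r,i}$ over the good epochs. Quasiconvexity gives
$$g_i(\bar y_i,\delta_i^*)\le s+2\eta,\qquad f(\bar y_i)-v\le s+\eta.$$
The points $y_{r,i}$ and $y_{r,1}$ lie in the same epoch. So (3) implies, for every unit vector $a$,
$$\langle a,\bar y_i-\bar y_1\rangle\le\frac{9\ln^{3/2}T}{N/2}\le\frac\eta{L_{\mathcal X}}.$$
Thus $\|\bar y_i-\bar y_1\|\le\eta/L_{\mathcal X}$, and $g_i(\bar y_1,\delta_i^*)\le s+3\eta$ for every $i$. This contradicts (9). ∎

We turn the test into a search by shrinking an enclosing ball, in the spirit of geometric descent [5].

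*Proof of Theorem 4.7.* Put $J:=\lceil2\log_2(8A)\rceil$ and $\eta:=\varepsilon/(12(J+1))$. Bisect on $v$ as in Subsection 5.2, using Test$(\mathcal X,0)$. By Lemma 5.4, this finds a level $v\le f^*+\varepsilon/2$ at which $S(3\eta)\ne\emptyset$. Fix this $v$.

We maintain a point $c\in\mathcal X$, a radius $R$ and a number $s$ such that $S(s)\cap B_R(c)\ne\emptyset$. Start with any $c\in\mathcal X$, $R=2$ and $s=3\eta$. In each step, run Test$(\mathcal X\cap B_{R/\sqrt2}(c),s)$.

- If the test completes all epochs, replace $s$ by $s+3\eta$ and $R$ by $R/\sqrt2$. Lemma 5.4(ii) preserves the invariant.
- If it reports infeasible, let $c'$ be the projection of $c$ onto the intersection of $\mathcal X$ with the polyhedron in Lemma 5.4(i). Then $\|c'-c\|>R/\sqrt2$. Every $u\in S(s)\cap B_R(c)$ lies in that intersection, so
$$\|u-c'\|^2\le\|u-c\|^2-\|c'-c\|^2\le R^2/2.$$
Replace $c$ by $c'$ and $R$ by $R/\sqrt2$.

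After $J$ steps, $s\le\varepsilon/4$ and $R\le\varepsilon/(4L_{\mathcal X})$. Since $F$ is $L_{\mathcal X}$-Lipschitz, $F(c)\le\varepsilon/2$. Hence $c$ is an $\varepsilon$-solution. We used $O(\Lambda)$ tests, each with $\widetilde O(mA^2+m^2B^2)$ calls. ∎

### 5.4 Lower Bounds

Both constructions use the sign-vector function of [8, 16]. Take every $\Delta_i=[-d^{-1/2},d^{-1/2}]^d$. For $\sigma\in\{\pm1\}^d$, let
$$\nu_\sigma(\delta):=\min_{l}\sigma_l\delta_l.$$
This function is concave and $1$-Lipschitz, with maximum $d^{-1/2}\ge2\varepsilon$. Note also that $d\ge1/(8\varepsilon^2)$.

To evaluate $\nu_\sigma$ at $\delta$, we *read* the signs $\sigma_l$ in order of decreasing $|\delta_l|$, breaking ties by index. We stop at the first $l$ with $\sigma_l\delta_l\le0$, or at the last coordinate if there is none. The stopping coordinate attains the minimum. We call $\sigma_l$ times the $l$-th basis vector the *canonical supergradient*. Two facts will be used.

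**(R1)** If $\nu_\sigma(\delta)>0$, the evaluation reads all $d$ signs.

**(R2)** Suppose several sign vectors are independent and uniform, and each answer depends on them only through the signs read so far. Then $Q$ evaluations completely read at most $2Q/d$ vectors in expectation.

Fact (R2) holds because each newly read sign stops the evaluation with conditional probability at least $1/2$. An evaluation therefore reads at most two new signs in expectation.

*Proof of Theorem 4.8(i).* Let $\mathcal X=[0,1]$ and $f(x)=-x$. Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^m$ and an independent uniform index $i^*$.

In the first instance, $g_i=\min\{\nu_{\sigma^i},0\}$ for all $i$. The second instance differs only in
$$g_{i^*}(x,\delta)=\min\{\nu_{\sigma^{i^*}}(\delta),\ x\,\nu_{\sigma^{i^*}}(\delta)\}.$$
All these functions are affine in $x\in[0,1]$ and concave in $\delta$. Where $\nu_{\sigma^i}(\delta)\le0$, both oracles return the canonical supergradient and $g_i'=0$. Elsewhere they return a supergradient and the derivative in $x$, with the same choices for $i\ne i^*$.

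An $\varepsilon$-solution has $x\ge3/4$ in the first instance. In the second, $G(x)=x/\sqrt d$, so an $\varepsilon$-solution has $x\le1/2$. Run the algorithm on both instances with the same random seed. The two runs must differ with probability at least $1/3$.

By (R1), the runs agree unless the first one reads all of $\sigma^{i^*}$. The first run is independent of $i^*$, so by (R2) this has probability at most $2Q/(md)$. Hence $Q\ge md/6\ge m/(48\varepsilon^2)$. ∎

For part (ii), we combine these functions with a chain of the type used in [6]. Each link of the chain forces a new search through the remaining constraints.

*Proof of Theorem 4.8(ii).* Let $\mathcal X$ be the unit ball of $(\mathbb R^q)^m$, with $q$ large, and let $f=0$. Draw independently:

- a uniform unit vector $u_j$ in the $j$-th block, for each $j\le m$;
- a uniform permutation $\pi$ of $\{1,\dots,m\}$;
- uniform sign vectors $\sigma^{i,r}$, for $1\le i,r\le m$.

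Write $x^{(j)}:=\langle u_j,x\rangle$ for $j\ge1$, and $x^{(0)}:=m^{-1/2}$. Define
$$h_j(x):=x^{(j-1)}-x^{(j)}-\varepsilon,\qquad g_{\pi(j)}(x,\delta):=\big(\min\{h_j(x),\ \nu_{\sigma^{\pi(j),j}}(\delta)\}\big)_+.$$
The point $m^{-1/2}\sum_ju_j$ is feasible. Any $\varepsilon$-solution has $h_j(x)\le\varepsilon$ for all $j$. Since $m^{-1/2}\ge3m\varepsilon$, it therefore satisfies
$$x^{(m)}\ge m^{-1/2}-2m\varepsilon>\varepsilon/2.\tag{10}$$

*The oracle.* Let $p(x):=\max\{j\ge0:|x^{(j)}|>\varepsilon/2\}$. Consider a call at $(x,i,\delta)$ with $i=\pi(j)$. The oracle returns $g_i'=\nabla h_j$ if $g_i(x,\delta)>0$, and $g_i'=0$ otherwise. For $b_i$, it returns the canonical supergradient at $\delta$ for the sign vector $\sigma^{i,\min\{j,\,p(x)+1\}}$.

This oracle is admissible. The function $g_i$ is nonnegative, and it is a nondecreasing $1$-Lipschitz function of each of $h_j$ and $\nu_{\sigma^{i,j}}$. This gives Assumption 4.6, and it gives A5 when $j\le p(x)+1$. When $j>p(x)+1$, we have $h_j(x)\le0$. Then $g_i(x,\cdot)\equiv0$, and A5 holds for any unit vector.

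*A modified oracle.* Suppose $Q\le m^2d/400$. We consider a modified oracle that works in stages $r=1,\dots,m$. In stage $r$, it sets blocks $r,\dots,m$ of $x$ to zero before answering. The stage ends with the call that completes the reading of $\sigma^{\pi(r),r}$. That call is answered with block $r$ restored.

Call a query in stage $r$ *regular* if $|x^{(l)}|\le\varepsilon/2$ for all $l\ge r$. We claim that the two oracles agree on regular queries. The value of $p(x)$ is the same for both. For $j<r$, the function $h_j$ is unchanged. For $j>r$, it is nonpositive in both cases. For $j=r$, the value of the constraint is zero unless $p(x)=r-1$ and $\nu_{\sigma^{\pi(r),r}}(\delta)>0$. By (R1) such a call ends the stage, so block $r$ is restored. This proves the claim.

In the modified run, no query in stages $1,\dots,l$ depends on $u_l$. An output produced before the end of stage $m$ does not depend on $u_m$. For a fixed $x\in\mathcal X$, Chebyshev's inequality gives
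$$\mathbb P(|x^{(l)}|>\varepsilon/2)\le4/(q\varepsilon^2).$$
Choose $q$ large and take a union bound. With probability at least $0.99$, all queries up to the end of stage $m$ are regular, and any earlier output violates (10).

*The length of a stage.* Fix $r\le\lceil m/2\rceil$, and condition on the earlier stages and on $\pi(1),\dots,\pi(r-1)$. No vector $\sigma^{i,r}$ has yet been read. The index $\pi(r)$ is uniform among at least $m/2$ remaining indices.

Until the stage ends, a query to any remaining index $i$ returns value $0$, $g_i'=0$, and the canonical supergradient for $\sigma^{i,p(x)+1}$. Here $p$ is evaluated after blocks $r,\dots,m$ are set to zero. Consider the fictitious continuation in which these answers are given indefinitely. It is independent of $\pi(r)$, and the stage ends exactly when it has read all of $\sigma^{\pi(r),r}$. By (R2), the stage ends within $md/100$ calls with conditional probability at most
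$$\frac{2(md/100)/d}{m/2}=\frac1{25}.$$

Fewer than $m/4$ stages can take more than $md/100$ calls. To finish all stages, the algorithm must therefore finish at least $m/4$ of the first $\lceil m/2\rceil$ stages within this limit. By Markov's inequality, this has probability at most $4/25$. Its success probability is at most $4/25+0.01<2/3$, a contradiction. Hence $Q>m^2d/400\ge m^2/(3200\varepsilon^2)$. ∎

## 6 Conclusion

For Lipschitz SIPs that are convex in the decision and have $m$ quasiconcave lower-level problems, CSA needs no separate cut generation step. With steady centers and the subspace rule, it uses $\widetilde O(m/\varepsilon^2)$ oracle calls. In high dimension this is optimal in $m$ and $\varepsilon$ up to logarithms. Under quasiconvexity in the decision, the corresponding complexity is $m^2/\varepsilon^2$ up to logarithms, for $m\le(3\varepsilon)^{-2/3}$.

Three questions remain open. First, we have not analyzed the effect of estimating the centers by Monte Carlo sampling, nor tested the method numerically. Second, our bounds match when $L_{\mathcal X}$ and $L_\Delta$ are comparable, and we have not determined the joint dependence on $m$, $d$, $L_{\mathcal X}$ and $L_\Delta$. Third, the exact complexity of the quasiconvex case is unknown for $m$ much larger than $\varepsilon^{-2/3}$.
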